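\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\Sw}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\sX}{\mathsf X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\vac}{\mathrm{vac}}
\newcommand{\Qn}{Q^{n,\eps}}
\newcommand{\Qet}{Q_{\mathrm{et}}^{n,\eps}}
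\newcommand{\Fent}{F_{\mathrm{ent}}}
\newcommand{\Favg}{F_{\mathrm{avg}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A cube-root law for zero-capacity qubit channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An antidegradable channel $\cN$ has zero quantum capacity, yet the number $\Qn(\cN)$ of qubits that $n$ uses can carry may be unbounded when the tolerated error $\eps$ exceeds $1/2$. A bound of Beigi, Datta and Leditzky gives growth of order at least $\sqrt n$ whenever the quantum dispersion is positive. We ask what happens when the dispersion vanishes. For every antidegradable channel with qubit input and output, and every fixed $\eps\in(1/2,1)$, we prove that $\Qn(\cN)$ is $\Theta(\sqrt n)$, $\Theta(n^{1/3})$ or $O(\log n)$, and we list the channels in each class. The cube root occurs for amplitude damping combined with dephasing, at the boundary of antidegradability, although all tensor powers of this channel have zero dispersion. The depolarizing channel at the cloning point belongs to the third class. Both power laws are attained with the Petz recovery map as the decoder.
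\end{abstract}

\section{Introduction}

A quantum channel $\cN$ is \emph{antidegradable} if its environment can reproduce its output. By the no-cloning theorem, its quantum capacity is zero. This is a statement about rates, and it leaves room for transmitting a sublinear number of qubits.

Write $\Qn(\cN)$ for the largest number of qubits that $n$ uses of $\cN$ can convey with average fidelity at least $1-\eps$. For antidegradable channels and $\eps<1/2$, this number is bounded in $n$~\cite{MW14,KDWW}. For larger errors it need not be. Beigi, Datta and Leditzky~\cite{BDL} used the Petz recovery map to prove
\begin{equation}\label{eq:BDL}
\Qn(\cN)\ge nI_c(\cN)+\sqrt{nV_\eps(\cN)}\,\Phi^{-1}(\eps)+O(\log n),
\end{equation}
where $I_c$ is the coherent information, $V_\eps$ is the $\eps$-quantum dispersion, and $\Phi$ is the normal distribution function. They deduced that the 50-50 erasure channel, for which $I_c=0$, carries $\Omega(\sqrt n)$ qubits at every error above $1/2$.

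When both $I_c$ and $V_\eps$ vanish, \eqref{eq:BDL} gives no information. Are such channels limited to the logarithmic remainder, or can they still carry a power of $n$? We answer this question for antidegradable qubit channels.

\subsection{Main result}

By a qubit channel we mean one whose input and output are both two-dimensional. We call it \emph{critical} if, in suitable input and output bases, it has Kraus operators
\begin{equation}\label{eq:critical}
K_0=\kb00+c\kb11,\qquad K_1=(c\ket0+\beta\ket1)\bra1,\qquad K_2=b\kb11,
\end{equation}
with $c>0$, $\beta\ge0$, $b\ge0$ and $2c^2+\beta^2+b^2=1$. Critical channels are antidegradable. Their Kraus rank is two if $b=0$ and three if $b>0$.

\begin{theorem}\label{thm:main}
Let $\cN$ be an antidegradable qubit channel and fix $\eps\in(1/2,1)$.
\begin{enumerate}[\normalfont(i)]
\item If $\cN$ is critical with $b=0$, then $\Qn(\cN)=\Theta(\sqrt n)$.
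\item If $\cN$ is critical with $b>0$, then $\Qn(\cN)=\Theta(n^{1/3})$.
\item If $\cN$ is not critical, then $\Qn(\cN)=O(\log n)$.
\end{enumerate}
The same holds for entanglement transmission. The lower bounds are attained with the Petz decoder. The implied constants depend on $\cN$ and $\eps$.
\end{theorem}

Part (ii) is the central claim. Together with \eqref{eq:BDL}, its upper bound shows that these channels satisfy $V_\eps(\cN^{\ox k})=0$ for every $k$. Thus no application of \eqref{eq:BDL} to blocks of fixed length detects the growth. For $\beta=0$ they are the usual channels of relaxation and dephasing; see Section~\ref{sec:example}. Part (iii) covers the depolarizing channel at the cloning point. The order $\log n$ is attained by some channels in this class when $\eps$ is large enough.

\subsection{Related works}

The bound \eqref{eq:BDL} was also obtained by Tomamichel, Berta and Renes~\cite{TBR16}. Kondra et al.~\cite{KBKBW} proved the strong converse for antidegradable channels by combining an overlap bound for decoders with polynomial approximation. At fixed error, their Proposition~2 gives $\Qn=O(\sqrt n\log n)$. Strong converses for general channels followed in~\cite{CT26,BT26}. Wilde~\cite{Wil26} determined the second order term, at every fixed error, for erasure probabilities below $1/2$. Erasure channels of zero capacity are studied in~\cite{AS26,CAS26}.

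Our converse shares its two basic ingredients, an overlap bound and a polynomial, with~\cite{KBKBW}. To get below $\sqrt n$, we make the polynomial depend on the structure of the channel. Part (i) of Theorem~\ref{thm:main} is included to complete the classification; its lower bound is an application of~\cite{BDL}. To our knowledge, parts (ii) and (iii) are new.

On the coding side, Ahmed et al.~\cite{ABLLLSS} show that spreading a few excitations over many qubits turns a qubit channel into a Gaussian one. We use the case of a single excitation, with an exact error term. A related scaling appears in~\cite{Timing}, where certain channels at distance $\delta$ from antidegradability have capacity $\Theta(\delta^2)$, reached in order by blocks of length $O(1/\delta)$. Finally, Polyanskiy, Poor and Verd\'u~\cite{PPV10} found a term of order $n^{1/3}$ for certain ``exotic'' classical channels of zero dispersion. There it comes from perturbing a single-letter input distribution. Here it comes from entanglement across blocks of growing length.

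\subsection{Overview of our method}

For a critical channel we encode one qubit into about $N$ uses, so that the coherent information is at least $-O(1/N)$ while the information variance stays bounded away from zero. Over $n/N$ such blocks, the mean loss is $O(n/N^2)$ and the fluctuations have size $\sqrt{n/N}$. The two balance at $N\approx n^{1/3}$. A random outer code with the Petz decoder turns the fluctuations into transmitted qubits.

For the converse we attach to each code of dimension $m$ a polynomial in an operator $T$ on one output and its environment. It is at most $1$ on contractions, and it dominates the squared fidelity at suitable positive $T$. It is at most $1/m$ when $T$ allows two receiver operators to be interchanged at no cost in norm. We join these two kinds of points by an analytic disc. The cost of the interchange near the second point then controls the growth of $\log m$.

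\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes definitions and recalls known tools. Section~\ref{sec:ach} proves the lower bounds, and Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:example} discusses an example. Three estimates for polynomials are proved in Appendix~\ref{app:poly}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and protocols}

All spaces are finite-dimensional, and a system and its Hilbert space share a letter. Identity factors are often omitted. The functions $\log$ and $\exp$ have base two. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\{\rho\le t\}$ for a spectral projection. The letter $C$ denotes constants that depend only on the channel and may change from line to line.

A code for $n$ uses of $\cN\colon A\to B$ consists of an $m$-dimensional subspace of $A^{\ox n}$ and a decoding channel $\cD$ from $B^{\ox n}$ to that subspace. Let $\ket{\Phi^m}$ be maximally entangled between the subspace and a reference $R$. The entanglement fidelity is
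\[
\Fent=\bra{\Phi^m}(\id_R\ox\cD\circ\cN^{\ox n})(\Phi^m)\ket{\Phi^m}.
\]
The fidelity averaged over pure code states is $\Favg=(m\Fent+1)/(m+1)$~\cite{HHH99}, so
\begin{equation}\label{eq:fid}
\Favg-1/m\le\Fent\le\Favg .
\end{equation}
As in~\cite{BDL}, $\Qn$ and $\Qet$ are the largest values of $\log m$ with $\Favg\ge1-\eps$ and $\Fent\ge1-\eps$, respectively. By \eqref{eq:fid}, it suffices to prove the lower bounds for $\Qet$, and the upper bounds for codes with $\Fent\ge(1-\eps)/2$.

\subsection{Entropic quantities}

The collision relative entropy is defined by $\exp D_2(\rho\|\sigma)=\tr[\rho\sigma^{-1/2}\rho\sigma^{-1/2}]$. It is nonincreasing in $\sigma$ and satisfies the data processing inequality~\cite{MDSFT}.

\begin{definition}[Information density]
For a state $\tau_{RB}$ put $\sigma=I_R\ox\tau_B$, and take spectral decompositions $\tau=\sum_ip_i\kb{e_i}{e_i}$ and $\sigma=\sum_jq_j\kb{f_j}{f_j}$. The information density of $\tau$ is the random variable $\sX$ that equals $\log(p_i/q_j)$ with probability $p_i|\langle e_i|f_j\rangle|^2$. The information density of a channel is that of its normalized Choi state.
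\end{definition}

Its mean is the coherent information $H(B)-H(RB)$. Under tensor products, information densities add as independent random variables.

\begin{lemma}\label{lem:density}
With this notation:
\begin{enumerate}[\normalfont(i)]
\item If $R$ is a qubit, then $\E|\sX|^3$ is bounded by an absolute constant.
\item $\E\sX^2\ge\tr[\tau(\sigma-\tau)^2]=\|(\tau_B-\tau_E)\Psi\|^2$ for any purification $\Psi_{RBE}$ of $\tau$.
\item {\normalfont\cite{Li14}} For each real $x$ there is a projection $\Pi$ with $\tr\Pi\tau\ge\Pr(\sX\ge x)$ and $\tr\Pi\sigma\le2^{-x}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E2^{-\sX}\le\tr\sigma=2$. Since $\tau\le2\sigma$, also $\E2^{\sX}=\tr\tau^2\sigma^{-1}\le2$.

(ii) The trace equals $\sum_{ij}p_i|\langle e_i|f_j\rangle|^2(q_j-p_i)^2$, and $|q-p|\le|\log q-\log p|$ on $(0,1]$. The last expression follows from $\tau_{RB}\Psi=\tau_E\Psi$.

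(iii) We recall Li's construction. Let $\Pi$ project onto the span of the vectors $\{\sigma\le2^{-x}p_i\}\ket{e_i}$. The norm of $\Pi e_i$ is at least that of the $i$th vector, which gives the first bound. Orthonormalize the vectors in order of increasing $p_i$. The $i$th resulting vector lies in the range of $\{\sigma\le2^{-x}p_i\}$, which gives the second bound.
\end{proof}

\subsection{The Petz decoder}

For a channel $\cC$ and a code with projection $\Pi$, the Petz decoder is
\[
\cD(Y)=\Pi\,\cC^*\big(\cC(\Pi)^{-1/2}\,Y\,\cC(\Pi)^{-1/2}\big)\,\Pi ,
\]
extended arbitrarily outside $\supp\cC(\Pi)$. With $\omega=(\id\ox\cC)(\Phi^m)$, substitution gives
\begin{equation}\label{eq:petz}
\Fent=\tfrac1m\exp D_2(\omega_{RB}\|I_R\ox\omega_B).
\end{equation}
By data processing, an operation applied at the channel output cannot increase this quantity.

\begin{lemma}[{\cite[Section 3.4]{BDL}}]\label{lem:BDL}
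Let $\cC$ have input dimension $d\ge2$ and normalized Choi state $\tau$. For every $m\le d$ there is an $m$-dimensional code whose Petz decoder satisfies
\[
\Favg\ge\exp D_2(\tau\,\|\,\tau+m\,I_R\ox\tau_B).
\]
\end{lemma}

This is the estimate of the term $T_1$ in~\cite{BDL} for the maximally mixed input, for which their term $T_2$ vanishes. We have simplified it using $md\alpha'\le1$ and $\beta'\le1$, in their notation.

\section{Achievability via the Petz decoder}\label{sec:ach}

\begin{theorem}[Lower bounds]\label{thm:ach}
Let $\cN$ be critical and $\eps\in(1/2,1)$. There are codes whose Petz decoders have $\Fent\ge1-\eps$ and $\log m=\Omega(n^{1/3})$. If $b=0$, there are such codes with $\log m=\Omega(\sqrt n)$.
\end{theorem}

\paragraph{Outline of the proof:}
\begin{enumerate}[(a)]
\item We derive a coding bound that is uniform over channels with qubit input.
\item We use $N$ copies of $\cN$ to simulate a channel that treats receiver and environment alike, up to a phase flip of probability $O(1/N)$.
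\item We construct an inner code for which these flips cost only $O(1/N)$ in coherent information.
\end{enumerate}
Step (c) is the delicate one. A flip that leaves the support of the output state produces entropy of order $(\log N)/N$; this is a log-singularity in the sense of~\cite{Sid21}. We avoid it by letting the environment approximately prepare every relevant component of the state. The rapidly decaying amplitudes that achieve this are modelled on cyclic vectors for the backward shift~\cite{DSS70}.

\subsection{A uniform coding bound}

\begin{lemma}\label{lem:coding}
For $\eps\in(1/2,1)$ and $v>0$ there are $\delta\in(0,1)$ and $M_0$ with the following property. Let $M\ge M_0$, and let $\cC$ be a channel with qubit input whose information density satisfies
\[
\E\sX\ge-\delta/\sqrt M,\qquad\Var\sX\ge v .
\]
Then $\cC^{\ox M}$ has a code with $\log m\ge\delta\sqrt M$ whose Petz decoder has $\Fent\ge1-\eps$.
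\end{lemma}

\begin{proof}
Put $m=\lceil2^{\delta\sqrt M}\rceil$ and $x=2\delta\sqrt M$. Apply Lemma~\ref{lem:BDL} to $\cC^{\ox M}$, and then measure the projection of Lemma~\ref{lem:density}(iii). If $t$ is its acceptance probability, data processing gives $\Favg\ge t^2/(t+m2^{-x})\ge t-m2^{-x}$. Hence
\[
\Fent\ge\Pr(\sX_1+\dots+\sX_M\ge x)-m2^{-x}-1/m\ge\Phi(-3\delta/\sqrt v)-o(1).
\]
The last step is the Berry--Esseen theorem. By Lemma~\ref{lem:density}(i), its error is uniform in $\cC$. Choose $\delta$ so that $\Phi(-3\delta/\sqrt v)>1-\eps$.
\end{proof}

\subsection{The inner code}

Put $u=1-2c^2$. Let $\cM$ be the qubit-to-qutrit channel with Stinespring isometry
\[
\ket0\mapsto\ket{00}_{BE},\qquad\ket1\mapsto\ket\Omega_{BE}=c\ket{10}+c\ket{01}+\sqrt u\,\ket{22}.
\]
It is symmetric between $B$ and $E$. Let $Z=I-2\kb11$ act on $B$.

\begin{lemma}\label{lem:group}
Let $\cN$ be critical and $N\ge2$. An isometric encoding and an operation at the receiver convert $\cN^{\ox N}$ into $\cM$ followed by a flip $Z$ of probability $\nu\le u/(4c^2N)$.
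\end{lemma}

\begin{proof}
Let $\ket\vac=\ket0^{\ox N}$, and let $\ket{\mathbf j}$ have only the $j$th qubit excited. Encode $\ket0$ as $\ket\vac$ and $\ket1$ as $\ket W=N^{-1/2}\sum_je^{2\pi ij/N}\ket{\mathbf j}$. By \eqref{eq:critical}, $\cN^{\ox N}$ fixes $\kb\vac\vac$, multiplies $\kb W\vac$ by $c$, and maps $\kb WW$ to
\[
c^2\kb WW+c^2\kb\vac\vac+\frac uN\sum_j\kb{\mathbf j}{\mathbf j}+\frac{c\beta}N\sum_j\big(\kb{\mathbf j}\vac+\kb\vac{\mathbf j}\big).
\]
The receiver applies the Kraus operator $\kb0\vac+\kappa\kb1W$, where $\kappa=(1+u/(c^2N))^{-1/2}$, and prepares $\ket2$ on the complementary outcome. Since $\sum_j\langle W|\mathbf j\rangle=0$, the overall map is
\[
\kb00\mapsto\kb00,\qquad\kb10\mapsto\kappa c\kb10,\qquad\kb11\mapsto\operatorname{diag}(c^2,c^2,u).
\]
This is the stated channel, with $\nu=(1-\kappa)/2$.
\end{proof}

\begin{proposition}[Inner code]\label{prop:inner}
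Let $\cN$ be critical. There are $C_0,v>0$ such that, for all large $L$, an isometric encoding and an operation at the receiver convert fewer than $2^{L+1}$ uses of $\cN$ into a channel $\cC_L$ with qubit input and
\[
\E\sX\ge-C_02^{-L},\qquad\Var\sX\ge v .
\]
\end{proposition}

\begin{proof}
\textbf{Code construction:}
Apply Lemma~\ref{lem:group} to $L$ groups, of sizes $2^{L+1-j}$ for $j=1,\dots,L$. This gives $\cM^{\ox L}$ followed by independent flips of probabilities $\nu_j\le C2^{j-L}$. Define $\cC_L$ by the further encoding
\[
\ket0\mapsto\ket{0^L},\qquad\ket1\mapsto\sqrt2\sum_{k=1}^L\alpha_k\ket{1^k0^{L-k}},\qquad\alpha_k=\alpha\,2^{-k^2},
\]
where $\alpha\in[1,2]$ normalizes the second vector. Put $\alpha_0=1/\sqrt2$. Before the flips, the Choi state $\rho=\rho_{RB}$ is purified by $\Psi=\sum_{k=0}^L\alpha_k\Psi_k$, where
\[
\Psi_0=\ket0_R\ket{00}^{\ox L},\qquad\Psi_k=\ket1_R\ket\Omega^{\ox k}\ket{00}^{\ox(L-k)}\quad(k\ge1).
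\]
Let $S$ be the random set of flipped groups and $Z_S=\prod_{j\in S}Z_j$. The Choi state of $\cC_L$ is $\omega=\E\,Z_S\rho Z_S$.

\smallskip\noindent
\textbf{Small eigenvalues:}
For $1\le k<l\le L$, consider the following operator on the environment:
\[
O=I^{\ox k}\ox\big(c^{-1}\kb01\big)^{\ox(l-k)}\ox\kb00^{\ox(L-l)}.
\]
It annihilates $\Psi_i$ for $i<l$, maps $\Psi_l$ to $\Psi_k$, and has $\|O\Psi_i\|\le1$ for $i>l$. Therefore
\[
\|\alpha_l^{-1}O\Psi-\Psi_k\|\le\sum_{i>l}2^{l^2-i^2}\le4^{-l}.
\]
The Schmidt decomposition of $\Psi$ gives, for $t>0$,
\[
\|\{\rho\le t\}O\Psi\|^2=\tr\big[O\rho_E\{\rho_E\le t\}O^\dagger\big]\le t\|O\|_2^2\le t\,(3/c^2)^l .
\]
Put $\lambda=6+\log(3/c^2)$ and take $t=2^{-\lambda l^2}$. The two estimates yield
\begin{equation}\label{eq:tail}
\big\|\{\rho\le2^{-\lambda l^2}\}\Psi_k\big\|\le2\cdot4^{-l}.
\end{equation}
Define $K=-\log\max(\rho,6^{-L})$ by functional calculus. Its spectrum lies in $[0,\lambda(L+1)^2)$. Splitting the spectrum at the points $\lambda l^2$ and using \eqref{eq:tail}, we get, for $1\le k\le L$,
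\begin{equation}\label{eq:energy}
\|K^{1/2}\Psi_k\|^2\le\lambda(k+1)^2+\sum_{l=k+1}^L4\lambda(l+1)^216^{-l}\le Ck^2 .
\end{equation}
The constant does not depend on $L$.

\smallskip\noindent
\textbf{The mean:}
The flip $Z$ fixes $\ket{00}$, and it acts on $\Omega$ in the same way as $I-2\kb00$ on $E$. Thus $Z_S$ acts on each $\Psi_k$ as a unitary on the environment, and $\|K^{1/2}Z_S\Psi_k\|=\|K^{1/2}\Psi_k\|$. Put $\eta_S=(Z_S-I)\Psi$. If $\min S=j$, only the terms $k\ge j$ contribute to $\eta_S$. By \eqref{eq:energy},
\[
\|\eta_S\|+\|K^{1/2}\eta_S\|\le C\sum_{k\ge j}k\,2^{-k^2}\le C2^{-j}.
\]
Since $\Pr(\min S=j)\le\nu_j$, it follows that
\begin{equation}\label{eq:eta}
\E\|\eta_S\|^2+\E\|K^{1/2}\eta_S\|^2\le C\sum_j2^{j-L}4^{-j}\le C2^{-L}.
\end{equation}
Expanding $Z_S\Psi=\Psi+\eta_S$ gives
\[
\tr\omega K=\tr\rho K+2\,\E\tr[\rho K(Z_S-I)]+\E\|K^{1/2}\eta_S\|^2 .
\]
The first term is at most $H(\rho)$. The second is nonpositive, because $\rho K\ge0$ and $Z_S\le I$. Also $\tr2^{-K}\le1+2\cdot3^L6^{-L}$. Nonnegativity of the relative entropy now gives
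\[
H(RB)_\omega\le\tr\omega K+\log\tr2^{-K}\le H(RB)_\rho+C2^{-L}.
\]
By concavity and symmetry, $H(B)_\omega\ge H(B)_\rho=H(E)_\rho=H(RB)_\rho$. Hence $\E\sX\ge-C_02^{-L}$. Data processing also gives $\E\sX\le0$.

\smallskip\noindent
\textbf{The variance:}
The component of $(\rho_B-\rho_E)\Psi$ along $\ket0_R\ket{010^{L-2}}_B\ket{0^L}_E$ is
\[
\alpha_0\bra{010^{L-2}}\rho_B\ket{0^L}\ge\alpha_0\alpha_1\alpha_2c^3 .
\]
For the inequality, note that all amplitudes of $\Psi$ are nonnegative, and keep only the term $\ket1_R\ket{10^{L-1}}_E$ in the partial trace. The function $\tau\mapsto\tr[\tau(I\ox\tau_B-\tau)^2]$ is therefore bounded below at $\rho$, uniformly in $L$. It is Lipschitz in trace norm with an absolute constant, and $\|\omega-\rho\|_1\le2\E\|\eta_S\|\to0$ by \eqref{eq:eta}. By Lemma~\ref{lem:density}(ii), $\E\sX^2$ is bounded away from zero for large $L$. Since $\E\sX\to0$, so is the variance.
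\end{proof}

\subsection{Proof of Theorem~\ref{thm:ach}}

Take $C_0,v$ from Proposition~\ref{prop:inner} and $\delta$ from Lemma~\ref{lem:coding}. For large $n$, let $L$ be the least integer with $2^{3L}\ge(C_0/\delta)^2n$, and put $M=\lfloor n2^{-L-1}\rfloor$. Then $M=\Theta(n^{2/3})$ and $C_02^{-L}\le\delta/\sqrt M$. Lemma~\ref{lem:coding} gives a code for $\cC_L^{\ox M}$ with $\log m=\Omega(n^{1/3})$. Embed it in $A^{\ox n}$ by the inner encodings, setting unused inputs to $\ket0$. By \eqref{eq:petz}, the Petz decoder for $\cN^{\ox n}$ does at least as well as that for $\cC_L^{\ox M}$.

Now let $b=0$. Then $\cN$ has the symmetric Stinespring isometry $\ket0\mapsto\ket{00}$, $\ket1\mapsto c\ket{10}+c\ket{01}+\beta\ket{11}$. Its information density has mean zero, and
\[
\tau_B=\tau_E=\frac12\begin{pmatrix}1+c^2&c\beta\\c\beta&1-c^2\end{pmatrix}.
\]
The operator $\tau_B\ox I-I\ox\tau_E$ does not annihilate $\ket{00}$ if $\beta\ne0$, and it does not annihilate $\ket{10}+\ket{01}$ if $\beta=0$. So $\Var\sX>0$ by Lemma~\ref{lem:density}(ii), and Lemma~\ref{lem:coding} applies with $\cC=\cN$ and $M=n$.\qed

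\section{Converse bounds}\label{sec:conv}

\begin{theorem}[Upper bounds]\label{thm:conv}
Let $\cN$ be an antidegradable qubit channel and $n\ge2$. Every code with entanglement fidelity $F>0$ satisfies
\[
\log m\le C\log\frac2F\times\begin{cases}\sqrt n&\text{in all cases},\\ n^{1/3}&\text{if $\cN$ is critical with $b>0$},\\ \log n&\text{if $\cN$ is not critical}.\end{cases}
\]
\end{theorem}

Theorems~\ref{thm:ach} and~\ref{thm:conv} together imply Theorem~\ref{thm:main}.

\subsection{Interchanging two receiver operators}

In this subsection the dimensions are arbitrary. Let $\Sw$ exchange $B$ with a copy $B'$. A \emph{symmetric dilation} of $\cN$ is a Stinespring isometry $V\colon A\to BB'G$, with environment $E=B'G$, such that $\Sw V=V$. For operators $T$ on $BE$ and $X,Y$ on $B$, put
\[
\Lambda_T(X,Y)=V^\dagger X_B\,T\,Y_BV .
\]

\begin{definition}[Reversal seminorm]
Let $r(T)$ be the infimum of $\sum_a\|U_a\|\,\|T_a\|\,\|U'_a\|$ over all finite representations
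\begin{equation}\label{eq:reverse}
\Lambda_T(X,Y)=\sum_aU_a^\dagger\,Y_B\,T_a\,X_B\,U'_a\qquad\text{for all }X,Y.
\end{equation}
Here $U_a,U_a'\colon A\to B\ox E_a$, the operator $T_a$ acts on $B\ox E_a$, and the spaces $E_a$ are arbitrary.
\end{definition}

Expanding in matrix units shows that such a representation always exists. Thus $r$ is a finite seminorm, and $r(T)\le C\|T\|$.

Fix a code with entanglement fidelity $F$. Put $P=(\id\ox\cD^*)(\Phi^m)$ and $\ket\Psi=V^{\ox n}\ket{\Phi^m}$. Then $0\le P\le I$, $\tr_RP\le I/m$ and $\bra\Psi P\ket\Psi=F$. Define
\[
p(T)=\bra\Psi P\,T^{\ox n}P\ket\Psi .
\]

\begin{lemma}\label{lem:p}
We have $|p(T)|\le\|T\|^n$ and $|p(T)|\le r(T)^n/m$. If $T\ge VV^\dagger$, then $p(T)\ge F^2$.
\end{lemma}

\begin{proof}
The first bound is immediate. The last holds because $T\ge VV^\dagger$ implies $I_R\ox T^{\ox n}\ge\kb\Psi\Psi$.

For the second, write $\ket{\Phi^m}=\sum_i\ket i\ket{\psi_i}$ and $P=\sum_{ij}\kb ij\ox P_{ij}$. The identity \eqref{eq:reverse} extends to tensor powers by bilinearity. It expresses $p(T)$ as a sum of terms
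\[
\sum_{ijk}\bra{\psi_i}U^\dagger P_{jk}\,T'\,P_{ij}U'\ket{\psi_k},
\]
where $U,T',U'$ are $n$-fold tensor products of the $U_a,T_a,U'_a$. By the Cauchy--Schwarz inequality, such a term has modulus at most
\[
\|T'\|\Big(\sum_{ijk}\|P_{kj}U\psi_i\|^2\Big)^{1/2}\Big(\sum_{ijk}\|P_{ij}U'\psi_k\|^2\Big)^{1/2}\le\frac{\|U\|\,\|T'\|\,\|U'\|}m .
\]
Here we used $\sum_{ij}P_{ij}^\dagger P_{ij}=\tr_RP^2\le I/m$ and $\sum_i\|\psi_i\|^2=1$. Now sum the terms and take the infimum.
\end{proof}

Let $\cK=B\ox\supp(\tr_BVV^\dagger)$, which is the span of all vectors $Y_BV\ket x$. Let $\Sigma=\Pi_\cK\Sw\Pi_\cK$ be the compression of the swap to $\cK$. It is a Hermitian contraction with $\Sigma V=V$. The map $\Lambda_\Sigma(X,Y)=V^\dagger X_BY_{B'}V$ is symmetric in $X$ and $Y$, so $r(\Sigma)\le1$. We call $V$ \emph{gapped} if $\cK$ contains no nonzero vector that is antisymmetric in $BB'$. Equivalently, $-1$ is not an eigenvalue of $\Sigma$.

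\begin{proposition}\label{prop:gap}
If $\cN$ has a symmetric dilation, then $\log m\le C\sqrt n\log(2/F)$. If it has a gapped one, then $\log m\le C\log n\log(2/F)$ for $n\ge2$.
\end{proposition}

\begin{proof}
Take $g\in[0,1/2]$ with $\Sigma\ge-(1-g)I$, and put
\[
T(w)=I-\frac{1+w}{2-g}(I-\Sigma),\qquad q(w)=p(T(w)).
\]
The operator $T(w)$ is normal, and its eigenvalues are convex combinations of $1$ and $-w$. So $|q|\le1$ on the unit disc. Also $T(0)\ge0$ and $T(0)V=V$, whence $T(0)\ge VV^\dagger$ and $q(0)\ge F^2$. Since $T(1-g)=\Sigma$,
\[
|q(w)|\le(1+C|w-1+g|)^n/m .
\]
For the first claim, take $g=0$ and apply Lemma~\ref{lem:poly}(i) with $s=n^{-1/2}$. For the second, take $g>0$ and apply Lemma~\ref{lem:poly}(ii) with $w_0=1-g$.
\end{proof}

The remaining cases need a disc that leaves $\Sigma$ in a prescribed direction.

\begin{lemma}\label{lem:curve}
Let $h\ge0$ commute with $\Sigma$ and have no eigenvalue in $(0,1)$. Suppose that $hV=0$ and that $\Sigma\ge0$ on $\ker h$. There is an operator-valued polynomial
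\[
T(w)=\Sigma+(w-1)\Sigma h+(w-1)^2\Delta(w)
\]
such that $\|T(w)\|\le1$ for $|w|\le1$, $T(0)\ge VV^\dagger$, and the polynomial $\Delta(w)$ is supported on $\supp h$.
\end{lemma}

\begin{proof}
Choose an integer $d\ge\max(2,\|h\|)$. Put $T(w)=\Sigma f_w(h)$, where $f_w(0)=1$ and
\[
f_w(t)=\frac{(d-t)w+(t-1)w^d}{d-1}\qquad(1\le t\le d).
\]
This is a convex combination of $w$ and $w^d$. It vanishes at $w=0$, and at $w=1$ it has value $1$ and derivative $t$.
\end{proof}

\subsection{The cube-root bound}

\begin{proposition}\label{prop:cube}
If $\cN$ is critical with $b>0$, then $\log m\le Cn^{1/3}\log(2/F)$.
\end{proposition}

\begin{proof}
We use the symmetric dilation, with the systems ordered as $BB'G$,
\begin{equation}\label{eq:dilation}
V\ket0=\ket{000},\qquad V\ket1=c\ket{100}+c\ket{010}+\beta\ket{110}+b\ket{111}.
\end{equation}
Here $\cK=B\ox\operatorname{span}\{\ket{00},\ket{10},\ket{11}\}$. So $\Sigma$ acts as the swap when $G$ is in state $\ket0$, fixes $\ket{111}$, and annihilates $\ket{001}$, $\ket{101}$ and $\ket\phi=\ket{011}$. Put
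\[
\ket\xi=\ket{100}-\tfrac cb\ket{111},\qquad\ket{\xi'}=\ket{010}-\tfrac cb\ket{111},\qquad h=\kb\xi\xi+\kb{\xi'}{\xi'}.
\]
Then $hV=0$, and the nonzero eigenvalues of $h$ are $1$ and $1+2c^2/b^2$. The operator $\Sigma$ exchanges $\xi$ and $\xi'$, and its negative eigenspace is spanned by $\xi-\xi'$. Thus Lemma~\ref{lem:curve} applies, with $\Sigma h=\kb{\xi'}\xi+\kb\xi{\xi'}$.

We claim that this direction has no first order cost:
\begin{equation}\label{eq:quadratic}
r(\Sigma+z\Sigma h)\le1+C|z|^2\qquad(z\in\mathbb C).
\end{equation}
Write $X_{ij}=\bra iX\ket j$ and $\ell(X)=c(X_{00}-X_{11})+\beta X_{10}$. From \eqref{eq:dilation},
\[
V^\dagger X_B\ket{\xi'}=\ell(X)\ket1,\qquad\bra\xi Y_BV=Y_{10}\bra0,\qquad V^\dagger Y_B\ket\phi=bY_{10}\ket1 .
\]
Enlarge $E$ to $E\oplus\mathbb C^2$. Choose vectors $\mu,\mu'$ in the new summand $B\ox\mathbb C^2$, with $\|\mu\|=1$, such that $\bra\mu X_B\ket{\mu'}=\ell(X)/b$ for all $X$. With $U=\kb{\mu'}0$ we obtain
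\begin{align*}
V^\dagger X_B\kb{\xi'}\xi Y_BV&=V^\dagger Y_B\kb\phi\mu X_BU,\\
V^\dagger X_B\kb\xi{\xi'}Y_BV&=U^\dagger Y_B\kb\mu\phi X_BV,
\end{align*}
where the second line follows from the first by taking adjoints. Consequently
\[
\Lambda_{\Sigma+z\Sigma h}(X,Y)=(V+\bar zU)^\dagger\,Y_B\big(\Sigma+\kb\phi\mu+\kb\mu\phi\big)X_B\,(V+zU).
\]
The middle operator is a contraction, since $\phi$ and $\mu$ are orthonormal vectors in $\ker\Sigma$. The ranges of $V$ and $U$ are orthogonal, so $\|V+zU\|^2\le1+|z|^2\|U\|^2$. This proves \eqref{eq:quadratic}.

The polynomial of Lemma~\ref{lem:curve} therefore has $r(T(w))\le1+C|w-1|^2$ on the unit disc. Lemmas~\ref{lem:p} and~\ref{lem:poly}(i) give
\[
F^2\le\big(e^{Cns^2}/m\big)^{s/\pi}\qquad(0<s\le\pi).
\]
Take $s=n^{-1/3}$.
\end{proof}

\subsection{A logarithmic bound without a gap}

Write $J=\sum_{ij}\kb ij\ox\cN(\kb ij)$ for the Choi operator. The next statement again holds in any dimension.

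\begin{proposition}\label{prop:parent}
Suppose that $J$ is invertible and that $V$ is a symmetric dilation with $\cK=BB'G$. Suppose that, for some Hermitian $k$, the operator $h=k_{BG}+k_{B'G}$ is positive semidefinite and its kernel is the range of $V$. Then $\log m\le C\log n\log(2/F)$ for $n\ge2$.
\end{proposition}

\begin{proof}
Here $\Sigma=\Sw$. After rescaling $h$, Lemma~\ref{lem:curve} applies.

The linear map $Y\ox\ket x\mapsto Y_BV\ket x$ is onto $\cK$, and it is bijective because $\dim\cK=\dim B\cdot\rank J$. Hence every bilinear map with values in the operators on $A$ equals $\Lambda_T$ for exactly one $T$. Define a linear involution $\#$ by $\Lambda_{T^\#}(X,Y)=\Lambda_T(Y,X)$. Then $r(T)\le\|T^\#\|$ and $\Sw^\#=\Sw$. An operator $T$ is supported on $\supp h$ exactly when $\Lambda_T(I,\cdot)=\Lambda_T(\cdot,I)=0$, so $\#$ preserves this property.

The form of $h$ gives $[X_B,[Y_{B'},h]]=0$. Since $hV=0$, this implies
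\[
V^\dagger X_BhY_{B'}V=-V^\dagger Y_{B'}hX_BV .
\]
The two sides are $\Lambda_{\Sw h}(X,Y)$ and $-\Lambda_{\Sw h}(Y,X)$. Thus $(\Sw h)^\#=-\Sw h$, and
\[
T(1+z)^\#=\Sw(I-zh)+z^2\Delta(1+z)^\# .
\]
This operator is the direct sum of the identity on the range of $V$ and an operator on $\supp h$. For $\re z\ge0$ and $|z|\le1$, the latter has norm at most $1-\re z+C|z|^2$. On the disc $|z-\varrho|\le\varrho$ we have $|z|^2\le2\varrho\re z$. So $r(T(1+z))\le1$ on this disc, if $\varrho>0$ is a small enough constant.

The polynomial $q(w)=p(T(w))$ has degree $O(n)$ and $q(0)\ge F^2$. It is bounded by $1$ on the unit disc, and by $1/m$ on the tangent disc $|w-1-\varrho|\le\varrho$. Apply Lemma~\ref{lem:poly}(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Critical channels have the symmetric dilation \eqref{eq:dilation}, so Propositions~\ref{prop:gap} and~\ref{prop:cube} cover them. It remains to show that every other antidegradable qubit channel has a gapped dilation or satisfies the hypotheses of Proposition~\ref{prop:parent}.

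An \emph{extension} of $J_{AB}\ge0$ is a positive semidefinite operator on $ABB'$ whose marginals on $AB$ and $AB'$ both equal $J$. We use two known results.
\begin{itemize}
\item A channel is antidegradable if and only if its Choi operator has an extension. If $B$ is a qubit, any extendible operator has an extension supported on $A\ox\operatorname{Sym}^2B$~\cite{ML09}.
\item A two-qubit operator $J\ge0$ has an extension if and only if~\cite{CJKLZ}
\[
\vartheta(J):=\tr J_B^2-\tr J^2+4\sqrt{\det J}\ge0 .
\]
\end{itemize}
Purifying an extension of the Choi operator supported on $A\ox\operatorname{Sym}^2B$ gives a vector $\ket V=\sum_i\ket i_A\ox V\ket i$, where $V$ is a symmetric dilation.

For a unit product vector $\chi=x\ox y$, let $\chi'=x^\perp\ox y$, with $x^\perp$ a unit vector orthogonal to $x$. The quadratic part $\vartheta_0(J)=\tr J_B^2-\tr J^2$ satisfies
\begin{equation}\label{eq:shift}
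\vartheta_0(J+t\kb\chi\chi)=\vartheta_0(J)+2t\bra{\chi'}J\ket{\chi'}.
\end{equation}

\begin{lemma}\label{lem:boundary}
Let $J$ be a positive definite two-qubit operator with $\vartheta(J)=0$. There is a Hermitian $k$ such that $h=k_{AB}+k_{AB'}$ is positive semidefinite, $\ker h$ is two-dimensional, and $\ker h$ is the support of every extension of $J$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift} and monotonicity of the determinant, $\vartheta(J+t\kb\chi\chi)$ has the sign of $t$ for small $t$ and every product vector $\chi$. So $J$ lies on the boundary of the convex cone of extendible operators. Let $k\ne0$ define a supporting functional, nonnegative on the cone and zero at $J$. Then $h\ge0$, and every extension of $J$ is supported on $\ker h$.

For small $t>0$, the operator $J+t\kb\chi\chi$ is interior to the cone. Hence $\bra\chi k\ket\chi>0$ for all product vectors $\chi$. It follows that $\bra x_Ah\ket x_A$ is positive definite for every $x\neq0$. So $\ker h$ contains no nonzero vector that is a product across $A:BB'$.

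Every antisymmetric vector is such a product, and $h$ commutes with $\Sw$. Thus $\ker h\subseteq A\ox\operatorname{Sym}^2B\cong\mathbb C^2\ox\mathbb C^3$. Every three-dimensional subspace of this space contains a product vector, since a pencil of $3\times3$ matrices has a singular member. So $\dim\ker h\le2$. Finally, $\rank J=4$ forces every extension to have rank at least two.
\end{proof}

\begin{lemma}\label{lem:nogap}
Let $V$ be a symmetric dilation of a qubit channel, and suppose that it is not gapped. Then $B'\ox f\subseteq\supp\tr_BVV^\dagger$ for some unit vector $f\in G$. If also $\rank J\le3$, then:
\begin{enumerate}[\normalfont(i)]
\item the extension $\tr_G\kb VV$ has rank at most two;
\item if $\rank J\le2$, then $\vartheta(J)=0$;
\item if $\vartheta(J)=0$, then $\ker J$ contains a nonzero product vector.
\end{enumerate}
\end{lemma}

\begin{proof}
An antisymmetric vector of $\cK$ is the singlet tensored with some $f$. This gives the first statement. Write $\ket V=\ket{V_0}\ket f+\ket{V_1}$ with $\bra f_G\ket{V_1}=0$, and let $J=J_0+J_1$ be the corresponding marginals on $AB$. Both vectors are symmetric in $BB'$. Hence $J_0$ has the same nonzero spectrum as its marginal on $B$, and $\vartheta_0(J_0)=0$.

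The support of $V_1$ on $B'G$ is that of $V$ with $B'\ox f$ removed. So $\rank J_1=\rank J-2\le1$. Thus $V_1$ is zero or a product across $AB:B'G$. By symmetry it is then also a product across $AB':BG$, and so a product of four vectors. This proves (i). It also shows that $J_1=t\kb\chi\chi$ for a product vector $\chi$, with $t>0$ exactly when $\rank J=3$. By \eqref{eq:shift},
\[
\vartheta(J)=2t\bra{\chi'}J\ket{\chi'}.
\]
This proves (ii), and (iii) for rank three. For rank two, (iii) holds because every two-dimensional subspace of two qubits contains a product vector.
\end{proof}

Let $\cN$ be antidegradable and not critical. There are four cases.

\paragraph{Rank four, $\vartheta(J)=0$:}
By Lemma~\ref{lem:boundary}, there is a symmetric dilation in which $G$ is a qubit. Then $\cK=BB'G$. The marginal of $\ket V$ on $GB$ has the same spectrum as its marginal $J$ on $AB'$, and its reduction to $B$ is $J_B$. So it too is positive definite with $\vartheta=0$, and $VV^\dagger$ is an extension of it. Apply Lemma~\ref{lem:boundary} again, with $G$ in place of $A$. This gives the operator $h$ required in Proposition~\ref{prop:parent}.

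\paragraph{Rank four, $\vartheta(J)>0$:}
For small $t>0$, the operator $J-tI$ is extendible. Let $V'$ purify an extension of it on $A\ox\operatorname{Sym}^2B$. Put
\[
\ket V=\ket{V'}+\sqrt t\sum_{ij}\ket{ijj}_{ABB'}\ket{f_{ij}}_G,
\]
where the $f_{ij}$ are new orthonormal vectors of $G$. Every vector in $\supp\tr_BVV^\dagger$ has the form $\bra\zeta_{AB}\ket V$, and its component along $f_{ij}$ is $\sqrt t\,\langle\zeta|ij\rangle\ket j$. Suppose $B'\ox f$ lies in this support. Taking the vector $\ket{1-j}\ox f$ shows that $f\perp f_{ij}$ for all $i,j$. This forces $\zeta=0$ for every vector in $B'\ox f$, so $f=0$. By Lemma~\ref{lem:nogap}, $V$ is gapped.

\paragraph{Rank at most three, $\vartheta(J)>0$:}
If $\rank J\le2$, every symmetric dilation is gapped by Lemma~\ref{lem:nogap}(ii). If $\rank J=3$, choose three pairwise nonparallel vectors $y_j$, and then nonzero $x_j$ with $\chi_j=x_j\ox y_j\in\supp J$. For small $t>0$, the operator $J-t\sum_j\kb{\chi_j}{\chi_j}$ is positive semidefinite with $\vartheta>0$. So $J$ has an extension on $A\ox\operatorname{Sym}^2B$ whose support contains the three independent vectors $x_j\ox y_j\ox y_j$. The corresponding dilation is gapped by Lemma~\ref{lem:nogap}(i).

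\paragraph{Rank at most three, $\vartheta(J)=0$:}
Suppose that no symmetric dilation is gapped. By Lemma~\ref{lem:nogap}(iii), some pure input has a pure output. Choose bases so that $\cN(\kb00)=\kb00$. A Stinespring isometry maps $\ket0$ to some $\ket0\ket e$, and the image of $\ket1$ is orthogonal to this vector. After a choice of phase, $\cN(\kb10)=c\kb10$ with $c\ge0$, and
\[
\Gamma=\cN(\kb11)-c^2\kb11\ge0 .
\]
Direct computation gives
\begin{equation}\label{eq:normal}
\vartheta(J)=2(\gamma-c^2),\qquad\gamma=\bra0\cN(\kb11)\ket0 .
\end{equation}
Hence $\Gamma_{00}=c^2$. If $c>0$, the Cholesky factorization of $\Gamma$ gives the Kraus operators \eqref{eq:critical}; a common change of phase of the input and output vectors $\ket1$ makes $\beta\ge0$. Then $\cN$ is critical, contrary to assumption. If $c=0$, then $\cN$ is completely dephasing and has the gapped dilation $\ket i\mapsto\ket{iii}$. This contradiction completes the proof.\qed

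\section{Example: relaxation and dephasing}\label{sec:example}

Consider $n$ memory qubits at zero temperature, with relaxation time $T_1$ and coherence time $0<T_2\le2T_1$. After time $t$, the decay probability is $\gamma=1-e^{-t/T_1}$ and the coherence factor is $c=e^{-t/T_2}$. By \eqref{eq:normal}, the channel is antidegradable from the time $t_*$ onwards, where
\[
e^{-t_*/T_1}+e^{-2t_*/T_2}=1 .
\]
At $t_*$ it is critical with $\beta=0$, and $b=0$ exactly when $T_2=2T_1$. For fixed $\eps\in(1/2,1)$, Theorem~\ref{thm:main} gives
\[
\Qn=\begin{cases}\Theta(\sqrt n)&\text{if }t=t_*\text{ and }T_2=2T_1,\\ \Theta(n^{1/3})&\text{if }t=t_*\text{ and }T_2<2T_1,\\ O(\log n)&\text{if }t>t_* .\end{cases}
\]
Thus any amount of pure dephasing lowers the exponent at the threshold from $1/2$ to $1/3$.

The last line cannot be improved in general. On the $n$-dimensional space of single excitations, the Kraus operator in which no decay or dephasing event occurs acts as $cI$. Leaving that space untouched at the receiver gives $\Fent\ge c^2$. So $\Qn=\Theta(\log n)$ for $t>t_*$ and $1-c^2\le\eps<1$.

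We have not determined the constant in the cube-root law, nor which noncritical channels have bounded $\Qn$. We also do not know whether exponents other than $0$, $1/3$ and $1/2$ occur for antidegradable channels in higher dimensions.

\appendix
\section{Estimates for polynomials}\label{app:poly}

\begin{lemma}\label{lem:poly}
Let $q$ be a polynomial with $|q|\le1$ on the closed unit disc, and let $\eta>0$.
\begin{enumerate}[\normalfont(i)]
\item If $|q(e^{i\theta})|\le\eta$ for $|\theta|\le s$, where $0<s\le\pi$, then $|q(0)|\le\eta^{s/\pi}$.
\item If $|q(w)|\le\eta$ for $|w-w_0|\le1/n$, where $1/2\le w_0<1$ and $n\ge1$, then $|q(0)|\le\eta^{(1-w_0)/\ln(2n)}$.
\item Let $\deg q\le D$ with $D\ge1$, and let $0<\varrho\le1$. If $|q(w)|\le\eta$ for $|w-1-\varrho|\le\varrho$, then $|q(0)|\le(8\eta)^{\varrho/(24\pi\ln(3D))}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\eta\le1$. Part (i) is the sub-mean-value inequality for $\log|q|$.

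For (ii), use the disc automorphism $z=(w-w_0)/(1-w_0w)$. The condition $|z|\le1/(2n)$ implies $|w-w_0|\le1/n$, and $w=0$ corresponds to $|z|=w_0$. Hadamard's three circles theorem gives the exponent $\ln(1/w_0)/\ln(2n)$, which is at least the stated one.

For (iii), put $z=\pi\varrho/(2(w-1))$. The region $|\re z|\ge\pi/4$ corresponds to points of the two discs, so $|q|\le1$ there. As a function of $z$, $q$ is bounded at infinity and has a pole of order at most $D$ at zero. Thus $q\tan^Dz$ is bounded and analytic in the strip $|\re z|\le\pi/4$. Since $|\tan z|=1$ on the boundary, the maximum principle gives, inside the strip,
\[
|q|\le|\tan z|^{-D}\le(\coth|\im z|)^D .
\]
The right side is at most $2$ when $|\im z|\ge\ln(3D)$. Hence $|q(w)|\le2$ for $|w-1|\le s$, where $s=\varrho/(2\ln(3D))$.

Apply the three circles theorem with centre $1+s/4$ and radii $s/4$, $s/2$ and $3s/4$. We have $|q|\le\eta$ on the inner circle and $|q|\le2$ on the outer one. Since $\ln(3/2)/\ln3>1/3$, we get $|q|\le2\eta^{1/3}$ on the middle disc. This disc contains the arc $\{e^{i\theta}:|\theta|\le s/4\}$, and part (i) finishes the proof.
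\end{proof}

\end{document}
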